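# Identifiability of a linear reaction-diffusion system from finitely many wavenumbers: three generically, about 2K in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary structure factor of a stable linear reaction-diffusion system with $K$ observed populations generically determines the interaction matrix $A$, the diagonal diffusivity matrix $D$ and the white-noise covariance $\Sigma$ up to the time scale. Schlicke (2026) proved this and showed that exact values at $\binom{K+1}{2}+1$ wavenumbers determine the whole structure factor. We ask how far this number can be reduced. For $K\ge2$, any three prescribed wavenumbers identify a generic system, whereas two identify no system with positive diffusivities. Without genericity, any $2K$ wavenumbers determine the structure factor, and this is optimal up to an additive constant. For $K\ge5$ and any $2K-6$ wavenumbers, we construct two systems that agree exactly there, although each is identifiable from its full structure factor. For Poisson-corrected spectra, where $\Sigma$ may be indefinite, and $K\ge3$, two systems can agree at any $2K-3$ wavenumbers with the signs of all interactions reversed. If $D$ and a positive definite $\Sigma$ are known, the worst-case number is exactly $K$ for odd $K$, and $K$ or $K+1$ for even $K$.

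## 1 Introduction

An image of a tissue section resolves spatial correlations only between the size of a cell and the size of the field. Its spectra are therefore available on a limited number of wavenumber shells, and this number does not grow when more cell types are distinguished. Whether a snapshot can reveal the interactions of many cell types depends on how many shells the inference needs.

One stationary covariance does not determine the irreversible part of a linear drift (Godrèche and Luck 2019). Schlicke (2026) showed that a spatial snapshot overcomes this obstruction, because it provides a covariance $S(\kappa)$ for every $\kappa=|k|^2$. For $K$ populations, this family generically identifies the linear reaction-diffusion model up to the time scale. Corollary 11 of that work shows that $\binom{K+1}{2}+1$ wavenumbers are enough for two different tasks: identifying a generic model, and determining the family $S(\cdot)$ of an arbitrary model. We know of no smaller bound for either task.

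We show that the two tasks have different answers, and that neither is quadratic in $K$. For $K\ge2$, generic identification takes exactly three wavenumbers. Determining the family of an arbitrary model takes between $2K-5$ and $2K$, wherever the wavenumbers are placed. Knowledge of the diffusivities and of a positive definite noise covariance halves this number, up to an additive constant. The main work lies in the lower bounds, which come from pairs of models whose structure factors differ by a scalar function with about $2K$ poles times a fixed matrix. All results concern exact spectra of all $K$ populations.

Section 2 fixes the notation and Section 3 gives the statements and proofs. Section 4 illustrates them for tumor-immune tissue. Section 5 discusses earlier work and the remaining gaps.

## 2 Definitions and observables

We use the model of Schlicke (2026). The fluctuation $u(x,t)\in\mathbb R^K$ obeys
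$$\partial_tu=Au+D\nabla^2u+\xi ,$$
where $A$ is real, $D\ge0$ is diagonal and $\xi$ is white noise with covariance $\Sigma$. Write
$$M(\kappa)=A-\kappa D,\qquad L_BX=BX+XB^T,\qquad N_*=\tbinom{K+1}{2}.$$

**Assumption 1** (Stability). *$M(\kappa)$ is Hurwitz for every $\kappa\ge0$.*

The structure factor $S_\theta(\kappa)$ of $\theta=(A,D,\Sigma)$ is the unique solution of
$$L_{M(\kappa)}S_\theta(\kappa)+\Sigma=0. \tag{1}$$
It is real, symmetric and rational in $\kappa$. A *wavenumber* is a value $\kappa\ge0$, and two triples *agree at* $\kappa$ if their structure factors are equal there. Listed wavenumbers $\kappa_1,\dots,\kappa_m$ are always distinct, and we put
$$q(\kappa)=\prod_{j=1}^m(\kappa_j-\kappa).$$

**Definition 1** (Parameter sets). $\Theta_P$ is the set of triples that satisfy Assumption 1 and have a real symmetric $\Sigma$. The subset $\Theta$ requires $\Sigma$ to be positive definite, and $\Theta^o\subset\Theta$ also requires all $D_i>0$. A property is *generic* if it holds on $\Theta$ outside the zero set of a nonzero polynomial.

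The triples lie in a vector space of dimension $K^2+K+N_*=3N_*$. The set $\Theta^o$ is open in it, because for $D>0$ stability means that $(1-s)A-sD$ is Hurwitz on the compact interval $0\le s\le1$.

The set $\Theta_P$ covers cell point patterns. With $\Lambda$ the diagonal matrix of intensities and $\Sigma_0$ the reaction noise, the Poisson-corrected spectrum solves (1) with $\Sigma=\Sigma_0+L_A\Lambda$, which may be indefinite (Schlicke 2026, Section 5).

**Definition 2** (Worst-case numbers). $m(K)$ is the least $m$ such that two triples in $\Theta$ that agree at any $m$ wavenumbers agree at all wavenumbers. The number $m_P(K)$ is defined in the same way for $\Theta_P$, and $m_A(K)$ for pairs in $\Theta$ with the same $(D,\Sigma)$.

As in Schlicke (2026, Lemma 9), we use that (1) is linear in the parameters. For $\delta\theta=(\delta A,\delta D,\delta\Sigma)$ with $\delta D$ diagonal and $\delta\Sigma$ symmetric, let
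$$E(\kappa)=L_{\delta M(\kappa)}S_\theta(\kappa)+\delta\Sigma,\qquad \delta M(\kappa)=\delta A-\kappa\,\delta D. \tag{2}$$
By uniqueness in (1), two triples $\theta,\theta+\delta\theta\in\Theta_P$ agree at $\kappa$ if and only if $E(\kappa)=0$.

**Definition 3** (Kernel, identifiability). $\mathcal K_\theta(\kappa_1,\dots,\kappa_m)$ is the linear space of all $\delta\theta$ with $E(\kappa_j)=0$ for every $j$, and $\mathcal K_\theta$ is the space with $E\equiv0$. Both contain $\theta$. The wavenumbers *identify* $\theta$ if the first space is $\mathbb R\theta$, and $\theta$ is *identifiable* if $\mathcal K_\theta=\mathbb R\theta$.

In either case the only triples with the same data are the time rescalings $s\theta$ with $s>0$. Identifiability is thus always meant globally and up to the time scale.

## 3 Results

**Proposition 2** (Two wavenumbers never suffice). *Let $K\ge2$ and $\theta\in\Theta^o$. The triples in $\Theta^o$ that agree with $\theta$ at two given wavenumbers form a set of dimension at least $N_*$. One of them has the same $D$ and an interaction matrix that is not a multiple of $A$.*

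*Proof.* The space $\mathcal K_\theta(\kappa_1,\kappa_2)$ is defined by $2N_*$ equations in $3N_*$ unknowns, and $\Theta^o$ is open. This gives the first claim.

For $\delta D=0$ the equations read $\delta\Sigma=-L_{\delta A}S(\kappa_1)$ and $L_{\delta A}Y=0$, where $Y=S(\kappa_1)-S(\kappa_2)$. Since $K^2>N_*$, there is a solution $\delta A\ne0$. If it is a multiple of $A$, then $Y=0$ by stability, and every $\delta A$ is a solution. In both cases some small solution is not a multiple of $A$. ∎

**Theorem 3** (Three wavenumbers suffice generically). *For every $K$, any three prescribed wavenumbers identify a generic $\theta\in\Theta$.*

*Proof.* The equations $E(\kappa_1)=E(\kappa_2)=E(\kappa_3)=0$ form a square linear system of size $3N_*$. Its coefficients are rational in $\theta$, with denominators that do not vanish on $\Theta$. If its kernel is $\mathbb R\theta$ at one point, then some minor of size $3N_*-1$ is nonzero there, and hence generically. It therefore suffices to find one such point.

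Choose an orthonormal basis $o_1,\dots,o_K$ with $o_1=K^{-1/2}(1,\dots,1)^T$ and distinct numbers $h_a<0$. Put
$$H=\sum_a h_ao_ao_a^T,\qquad \Omega=\sum_{a\ge2}\frac{o_1o_a^T-o_ao_1^T}{h_a-h_1},\qquad V=\Omega H-H\Omega=\sum_{a\ge2}(o_1o_a^T+o_ao_1^T).$$
Let $A=H+\varepsilon\Omega$, $D=I/2$, $T=L_A$ and $\Sigma=q(T)I$. At $\varepsilon=0$ the matrix $\Sigma=q(2H)$ is positive definite, so $\theta\in\Theta^o$ for small $\varepsilon>0$.

We have $S(\kappa)=(\kappa-T)^{-1}\Sigma$. Hence $S(\kappa_j)=q_j(T)I$ with $q_j(\kappa)=\prod_{i\ne j}(\kappa_i-\kappa)$. Since $\kappa S=TS+\Sigma$, the function $E(\kappa)$ differs from $(L_{\delta A}-L_{\delta D}T)S(\kappa)$ by a constant. The polynomials
$$q_1-q_2=(\kappa_2-\kappa_1)(\kappa_3-\kappa),\qquad q_1-q_3=(\kappa_3-\kappa_1)(\kappa_2-\kappa)$$
span the affine polynomials. For $\delta\theta$ in the kernel, the operator $L_{\delta A}-L_{\delta D}T$ therefore annihilates $I$ and $TI$. With $TI=2H$ and $T^2I=4H^2+2\varepsilon V$, this means
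$$L_{\delta A}I=2L_{\delta D}H,\qquad L_{\delta A}H=L_{\delta D}(2H^2+\varepsilon V). \tag{3}$$

Multiply both equations by $o_a^T$ from the left and by $o_a$ from the right, and subtract $h_a$ times the first from the second. This leaves $o_a^T\delta D\,Vo_a=0$. For $a\ge2$ we have $Vo_a=o_1$, so $\delta D\,o_1$ is orthogonal to $o_2,\dots,o_K$. Thus $o_1$ is an eigenvector of the diagonal matrix $\delta D$, which must then be scalar.

After subtracting a multiple of $\theta$, we have $\delta D=0$. By (3), $\delta A$ is now antisymmetric and commutes with $H$. The eigenvalues of $H$ are simple, so $\delta A=0$, and then $\delta\Sigma=0$. ∎

We turn to arbitrary triples. The quadratic bound in Schlicke (2026) is the degree of a scalar common denominator of $S$, plus one. A matrix denominator has much smaller degree. The formula in the next proof is that of Jameson (1968).

**Lemma 4** (Matrix denominator). *Let $B(\kappa)$ be a complex $n\times n$ matrix that is affine in the real variable $\kappa$, and let $\Gamma$ be constant. There are matrix polynomials $P,Q$ of degrees at most $n$ and $n-1$ with the following property. $P(\kappa)$ is invertible if and only if $B(\kappa)$ and $-B(\kappa)^*$ have no common eigenvalue, and in that case the unique solution of $BX+XB^*+\Gamma=0$ satisfies $PX=Q$.*

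*Proof.* Let $\chi(s)=\det(sI-B^*)=\sum_rc_rs^r$. The coefficient $c_r$ has degree at most $n-r$ in $\kappa$. By induction on $r$, a solution $X$ satisfies
$$X(B^*)^r=(-B)^rX-Q_r,\qquad Q_r=\sum_{j=0}^{r-1}(-B)^j\,\Gamma\,(B^*)^{r-1-j}.$$
Multiply by $c_r$, sum over $r$ and use $\chi(B^*)=0$. This gives the claim with $P=\chi(-B)$ and $Q=\sum_rc_rQ_r$. ∎

**Theorem 5** (Linear upper bounds).

*(a) $m(K)\le m_P(K)\le2K$.*

*(b) $m_A(K)\le K$ for odd $K$, and $m_A(K)\le K+1$ for even $K$.*

*Proof.* (a) For two triples, Lemma 4 gives $PS=Q$ and $P'S'=Q'$, with $P$ and $P'$ invertible on $[0,\infty)$. Since $S'$ is symmetric,
$$P\,(S-S')\,P'^T=QP'^T-PQ'^T. \tag{4}$$
The right side has degree at most $2K-1$. If it vanishes at $2K$ points, it is zero, and $S\equiv S'$.

(b) Let $m$ be the stated bound, and let $(A,D,\Sigma)$ and $(A+J,D,\Sigma)$ with $J\ne0$ agree at $\kappa_1,\dots,\kappa_m$. Then $L_JS(\kappa_j)=0$, and every $S(\kappa_j)$ is positive definite. In particular, $S(\kappa_1)^{-1/2}JS(\kappa_1)^{1/2}$ is real and antisymmetric. Diagonalize it by a unitary matrix $U$, put $G=US(\kappa_1)^{-1/2}$, and replace $M,J,S,\Sigma$ by
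$$GMG^{-1},\quad GJG^{-1},\quad GSG^*,\quad G\Sigma G^*.$$
Now $MS+SM^*+\Sigma=0$, the matrix $J$ is diagonal and imaginary, and agreement at $\kappa$ means that $S(\kappa)$ commutes with $J$.

Split all matrices into blocks according to the eigenspaces of $J$, whose dimensions we denote by $n_\alpha$. For odd $K$ there are at least three eigenspaces, because $J$ has the eigenvalue $0$ and a nonzero conjugate pair. For either parity we therefore have $n_\alpha+n_\beta<m$ whenever $\alpha\ne\beta$.

Each $S(\kappa_j)$ is block diagonal. Its blocks are thus positive definite solutions of
$$M_{\alpha\alpha}X_\alpha+X_\alpha M_{\alpha\alpha}^*+\Sigma_{\alpha\alpha}=0. \tag{5}$$
By Lyapunov's theorem, $M_{\alpha\alpha}(\kappa_j)$ is Hurwitz. So the polynomial $P_\alpha$ of Lemma 4 is invertible at every $\kappa_j$, and hence at all but finitely many $\kappa$. At these $\kappa$, equation (5) has the unique solution $X_\alpha=P_\alpha^{-1}Q_\alpha$, which is Hermitian.

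Put $X=\bigoplus_\alpha X_\alpha$ and $F=MX+XM^*+\Sigma$. The diagonal blocks of $F$ vanish, and $F(\kappa_j)=0$ because $X(\kappa_j)=S(\kappa_j)$. For $\alpha\ne\beta$,
$$P_\alpha F_{\alpha\beta}P_\beta^*=P_\alpha M_{\alpha\beta}Q_\beta^*+Q_\alpha M_{\beta\alpha}^*P_\beta^*+P_\alpha\Sigma_{\alpha\beta}P_\beta^*$$
is a polynomial of degree at most $n_\alpha+n_\beta<m$ with $m$ zeros. Hence $F\equiv0$ and $S=X$. By continuity, $S(\kappa)$ commutes with $J$ for every $\kappa\ge0$. ∎

The first lower bound shows that a system without interactions can imitate one with interactions, even if $D$ and $\Sigma$ are known.

**Theorem 6** (Lower bound for known $(D,\Sigma)$). *Let $K\ge2$ and prescribe $K-1$ wavenumbers. There are $\theta=(A,D,\Sigma)\in\Theta^o$ with diagonal $A$, and $J\ne0$ with zero diagonal, such that for all small $t\ne0$ the triple $(A+tJ,D,\Sigma)\in\Theta^o$ agrees with $\theta$ at these wavenumbers and at no others.*

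*Proof.* Label the populations $0,\dots,n$ with $n=K-1$. Let $a_i=1+\varepsilon i$, $A=-\operatorname{diag}(a_0,\dots,a_n)$ and $D=I/2$, so that $S_{ij}=\Sigma_{ij}/(\kappa+a_i+a_j)$. For $i,j\ge1$ put
$$\Sigma_{00}=1,\qquad\Sigma_{0i}=0,\qquad\Sigma_{ij}=\frac{q(-a_i-a_j)}{a_i+a_j-2}.$$
As $\varepsilon\downarrow0$, we have $\varepsilon\Sigma_{ij}\to q(-2)/(i+j)$ with $q(-2)>0$. The matrix $(1/(i+j))$ is the Gram matrix of the functions $e^{-s},\dots,e^{-ns}$ on $(0,\infty)$. Thus $\Sigma$ is positive definite for small $\varepsilon>0$.

With all indices in $\{1,\dots,n\}$, define
$$b_j=\prod_{l\ne j}(a_l-a_j)^{-1},\qquad c_i=q(-2)\prod_j(a_i+a_j-2)^{-1}.$$
Since $q$ has degree $n$, partial fractions give
$$F_i(\kappa):=\frac{q(\kappa)}{(\kappa+2)\prod_j(\kappa+a_i+a_j)}=c_iS_{00}(\kappa)-\sum_jS_{ij}(\kappa)\,b_j .$$
Let $J_{i0}=c_i$ and $J_{0j}=-b_j$, with all other entries zero. The only nonzero entries of $L_JS$ are then the $F_i$, in positions $(0,i)$ and $(i,0)$. They vanish exactly at the zeros of $q$. ∎

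For unknown $\Sigma$ we build structure factors from their poles. A *mode* of $(A,D)$ is a pair $(p,R)$, with $p\in\mathbb C$ and $R$ complex symmetric, such that $L_{M(p)}R=0$. We allow $R=0$. Write $v\odot w=vw^T+wv^T$. If $v$ and $w$ are eigenvectors of $M(p)$ with opposite eigenvalues, then $(p,v\odot w)$ is a mode.

**Lemma 7** (Interpolation by modes). *Let $(A,D)$ and $(A',D')$ satisfy Assumption 1 and have modes $(p_a,R_a)$ and $(p_a,R_a')$ at distinct points $p_1,\dots,p_r\notin[0,\infty)$. Suppose that the list of triples $(p_a,R_a,R_a')$ is invariant under complex conjugation, and that $R_a-R_a'=W$ for all $a$, with a real matrix $W\ne0$. Prescribe $r-1$ wavenumbers. Then there are real symmetric $\Sigma,\Sigma'$ and numbers $\rho_a\ne0$ such that the structure factors are*
$$S=\sum_a\frac{\rho_aR_a}{\kappa-p_a},\qquad S'=\sum_a\frac{\rho_aR_a'}{\kappa-p_a},$$
*and they are equal at the prescribed wavenumbers and at no others.*

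*Proof.* Define $\rho_a\neq0$ by $q(\kappa)/\prod_a(\kappa-p_a)=\sum_a\rho_a/(\kappa-p_a)$. For a mode we have $L_{M(\kappa)}R_a=-(\kappa-p_a)L_DR_a$. Hence $S$ solves (1) with $\Sigma=\sum_a\rho_aL_DR_a$, which is real by the conjugation symmetry. The same holds for $S'$. Finally, $S-S'=q(\kappa)W/\prod_a(\kappa-p_a)$. ∎

**Lemma 8** (Residues restrict the kernel). *Let $\delta\theta\in\mathcal K_\theta$, and let $S_\theta$ have a simple pole at $p$ with residue $R$. Then $L_{\delta M(p)}R=0$. If $R$ is a nonzero multiple of $v\odot w$ with $v,w$ linearly independent, then $\delta M(p)v=\nu v$ and $\delta M(p)w=-\nu w$ for some $\nu\in\mathbb C$.*

*Proof.* Take the residue of $E\equiv0$ at $p$. In the second case this reads $(\delta M(p)v)\odot w+v\odot(\delta M(p)w)=0$. Extend $v,w$ to a basis and compare the coefficients of the symmetric products of basis vectors. ∎

**Theorem 9** (Lower bound for Poisson-corrected spectra). *Let $K\ge3$ and prescribe $2K-3$ wavenumbers. There are identifiable triples $(A,D,\Sigma)$ and $(A',D,\Sigma')$ in $\Theta_P$, with the same $D>0$, that agree at these wavenumbers and at no others. The matrices $A$ and $A'$ have the same $2K-4$ nonzero off-diagonal positions. These entries are all positive in $A$ and all negative in $A'$.*

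*Proof.* **Construction.** Let $D=\operatorname{diag}(3,3,1,\dots,1)$ and $\beta>0$. Choose distinct $\zeta_l\in(0,1)$ for $l=3,\dots,K$. The nonzero entries of the two interaction matrices are:

| position | $(1,1)$ | $(2,2)$ | $(l,l)$ | $(1,l)$ | $(2,l)$ |
|---|---|---|---|---|---|
| $A$ | $-3$ | $-9$ | $-3-\zeta_l$ | $\beta(\zeta_l+2)$ | $\beta\zeta_l$ |
| $A'$ | $-6$ | $-12$ | $-\zeta_l$ | $\beta(\zeta_l-2)$ | $\beta(\zeta_l-4)$ |

Both are triangular with negative diagonal, so Assumption 1 holds. Let $\mu_i(\kappa)$ and $\mu_i'(\kappa)$ be the diagonal entries of $M$ and $M'$. For $i=1,2$ the sums $\mu_i+\mu_l$ and $\mu_i'+\mu_l'$ coincide, and their roots are
$$p_{1l}=-\frac{6+\zeta_l}{4},\qquad p_{2l}=-\frac{12+\zeta_l}{4}.$$
At $p_{il}$, the vector $e_i$ is an eigenvector of $M$ with eigenvalue $\mu_i$, and
$$w_{il}=e_l-\sum_{j=1,2}\frac{A_{jl}}{\mu_i+\mu_j}\,e_j$$
is an eigenvector with eigenvalue $-\mu_i$. The same holds with primes. Writing $\zeta=\zeta_l$, evaluation gives
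$$w_{1l}=e_l-\tfrac{2\beta}{3}\Bigl(e_1+\tfrac{\zeta}{\zeta-2}\,e_2\Bigr),\qquad w_{1l}'=e_l-\tfrac{2\beta}{3}\Bigl(e_1+\tfrac{\zeta-4}{\zeta-6}\,e_2\Bigr),$$
$$w_{2l}=e_l-\tfrac{2\beta}{3}\Bigl(\tfrac{\zeta+2}{\zeta+4}\,e_1+e_2\Bigr),\qquad w_{2l}'=e_l-\tfrac{2\beta}{3}\Bigl(\tfrac{\zeta-2}{\zeta}\,e_1+e_2\Bigr).$$
In each line the two fractions in $\zeta$ have opposite signs. Thus $e_i\odot w_{il}-e_i\odot w_{il}'$ is a nonzero multiple of $W=e_1\odot e_2$. We rescale each pair of modes so that the difference is $W$.

The sum $\mu_1+\mu_2$ vanishes at $-2$, and $\mu_1'+\mu_2'$ vanishes at $-3$. We can therefore add $(R,R')=(W,0)$ at $-2$ and $(R,R')=(0,-W)$ at $-3$. These are $2K-2$ distinct negative points in total, and Lemma 7 supplies $\Sigma$ and $\Sigma'$.

**Identifiability.** The argument is the same for both triples. Let $\delta\theta\in\mathcal K_\theta$. By Lemma 8, and since $\delta D$ is diagonal, $\delta M(\kappa)e_i=\nu_i(\kappa)e_i$ for $i=1,2$ with affine functions $\nu_i$. The residue at the root of $\mu_1+\mu_2$ shows that $\nu_1+\nu_2$ is a multiple of $\mu_1+\mu_2$. After subtracting a multiple of $\theta$, we have $\nu_1+\nu_2=0$.

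Lemma 8 also gives $(\delta M+\nu_iI)w_{il}=0$ at $p_{il}$. Row $3-i$ of this equation says $\delta A_{3-i,l}=0$, so $\delta A_{1l}=\delta A_{2l}=0$. Row $i$ then says $\nu_i(p_{il})=0$. The affine function $\nu_1=-\nu_2$ thus has two roots and vanishes. It follows that $\delta M(\kappa)e_l=0$ at $p_{1l}$ and at $p_{2l}$, and hence for all $\kappa$. So $\delta M=0$ and $\delta\Sigma=0$. ∎

**Remark 1.** These two spectra can be realized with positive definite reaction noise and unit intensities. For small $\beta$, the symmetric parts of $A$ and $A'$ are negative definite. After multiplying $\Sigma$ and $\Sigma'$ by a small common factor, $\Sigma_0=\Sigma-A-A^T$ and its primed counterpart are positive definite.

To make $\Sigma$ itself positive definite, the two models should share a positive definite mode. We arrange this by replacing the first two populations with a damped oscillator.

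**Theorem 10** (Lower bound for positive definite noise). *Let $K\ge5$ and prescribe $2K-6$ wavenumbers. There are two identifiable triples in $\Theta^o$ that agree at these wavenumbers and at no others.*

*Proof.* **Construction.** Let $n=K-3\ge2$. Write $\mathbb R^K=\mathbb R^2\oplus\mathbb R^{n+1}$, with standard basis $f_0,\dots,f_n$ of the second summand. Fix $\tau>0$ with $n\tau^2<1$, and put
$$c_k=k+3,\qquad C=\operatorname{diag}(c_0,\dots,c_n),\qquad N=\tau\sum_{k=1}^n(f_kf_0^T-f_0f_k^T).$$
The function
$$\varphi(\omega)=c_0\omega-1+\tau^2\sum_{k=1}^n\frac1{1-c_k\omega}$$
is negative at $0$. It increases from negative to positive values on each of the $n+1$ intervals into which its poles cut $(0,\infty)$. So it has distinct positive roots $\omega_0,\dots,\omega_n$. Define
$$y_l=\tau\sum_{k=1}^n\frac{f_k}{1-c_k\omega_l},\qquad x_l=f_0+\mathrm i\,y_l .$$
Comparing components shows that
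$$(I-\mathrm iN)\,x_l=\omega_lCx_l. \tag{6}$$
The matrix $I-\mathrm iN$ is Hermitian, so $x_0^*Cx_l=c_0+y_0^TCy_l=0$ for $l\ge1$. Consequently $x_0^TCx_l=2c_0$.

Let $J_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $v=(1,\mathrm i)^T$, so that $J_0v=\mathrm iv$. The real matrix $B=(v\,x_0^*+\bar v\,x_0^T)C$ satisfies
$$Bx_l=2c_0\bar v\qquad(l=1,\dots,n). \tag{7}$$
For $\gamma=1,2$ and a number $\beta>0$, define
$$\Omega=\begin{pmatrix}J_0&\beta B\\0&N\end{pmatrix},\qquad D_\gamma=\begin{pmatrix}\gamma I&0\\0&C-\gamma I\end{pmatrix},\qquad A_\gamma=\Omega-D_\gamma .$$
Then $D_\gamma>0$, and $M_\gamma(\kappa)=\Omega-(\kappa+1)D_\gamma$ is block triangular. Its diagonal blocks have negative definite symmetric parts, so Assumption 1 holds.

**A common positive mode.** Since $\|N\|=\tau\sqrt n<1$, the spectra of $J_0$ and $N$ are disjoint, and $J_0Y-YN=-B$ has a real solution $Y$. The matrix $F=\left(\begin{smallmatrix}I&\beta Y\\0&I\end{smallmatrix}\right)$ satisfies $\Omega F=F(J_0\oplus N)$. For $X=FF^T$, the product $\Omega X$ is therefore antisymmetric, so $(-1,X)$ is a mode of both models. As $\beta\to0$ we have $X\to I$. Fix $\beta$ so small that $L_{D_1}X$ and $L_{D_2}X$ are positive definite.

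**Interpolation.** Let $p_l=-1+\mathrm i\omega_l$ for $l=1,\dots,n$. Then $M_\gamma(p_l)v=\mathrm i(1-\gamma\omega_l)v$, and
$$M_\gamma(p_l)+\mathrm i(1-\gamma\omega_l)I=\begin{pmatrix}J_0+\mathrm i(1-2\gamma\omega_l)I&\beta B\\0&\mathrm i\,(I-\mathrm iN-\omega_lC)\end{pmatrix}.$$
By (6), (7) and $J_0\bar v=-\mathrm i\bar v$, this matrix annihilates
$$w_l^\gamma=\frac{\beta c_0}{\mathrm i\gamma\omega_l}\,\bar v+x_l .$$
Thus $(p_l,v\odot w_l^\gamma)$ is a mode of model $\gamma$. Let $W=I_2\oplus0$. Since $v\odot\bar v=2W$, the modes for $\gamma=1$ and $\gamma=2$ differ by a nonzero multiple of $W$. Rescale them so that the difference is $W$, and include their complex conjugates. Since $L_\Omega W=0$, we can also include $(R,R')=(W,0)$ at $-1$. This gives $2n+1=2K-5$ distinct points, and Lemma 7 applies.

Now add $sX/(\kappa+1)$ to both structure factors. Their difference is unchanged, and $sL_{D_\gamma}X$ is added to the noise covariances. For large $s$ both triples lie in $\Theta^o$. We also take $s$ so large that the residues $X_\gamma$ at $-1$ are positive definite. Their lower right block is $sI$.

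**Identifiability.** Let $\theta$ be either triple, let $\delta\theta\in\mathcal K_\theta$, and put $\delta\Omega=\delta M(-1)$. By Lemma 8, $L_{\delta\Omega}X_\gamma=0$, so $\delta\Omega$ is similar to a real antisymmetric matrix. The residues at $p_1$ and $p_2$ show that $v$ is an eigenvector of both $\delta\Omega$ and $\delta D$.

The eigenvalue of $\delta\Omega$ is imaginary, and $\Omega v=\mathrm iv$. After subtracting a real multiple of $\theta$, we therefore have $\delta\Omega v=0$. Then the first two columns of $\delta\Omega$ vanish, and $L_{\delta\Omega}X_\gamma=0$ shows that its lower right block $\delta N$ is antisymmetric. Moreover, $\delta D=dI_2\oplus(G-dI)$ for a real number $d$ and a real diagonal matrix $G$.

Lemma 8 gives
$$(\delta M(p_l)-\mathrm i\omega_ld\,I)\,w_l^\gamma=0\qquad(l=1,\dots,n). \tag{8}$$
The lower block of (8) is $(\delta N-\mathrm i\omega_lG)x_l=0$. Its real and imaginary parts are
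$$\delta Nf_0+\omega_lGy_l=0,\qquad \delta Ny_l=\omega_lGf_0 .$$
Component $k\ge1$ of the first equation reads $\delta N_{k0}+\tau G_{kk}\,\omega_l/(1-c_k\omega_l)=0$. The fraction takes different values for $l=1$ and $l=2$, so $\delta N_{k0}=G_{kk}=0$. By antisymmetry, row $0$ of $\delta N$ vanishes. The second equation then gives $G_{00}=0$ and $\delta Ny_l=0$.

The vectors $y_1,\dots,y_n$ span $f_0^\perp$, because their coordinates form a rescaled Cauchy matrix. Hence $\delta N=0$. Now $\delta\Omega$ is nilpotent and diagonalizable, so it is zero. The upper block of (8) finally gives $d=0$. Thus $\delta M=0$ and $\delta\Sigma=0$. ∎

**Corollary 11** (Worst-case numbers). *We have*
$$2K-5\le m(K)\le2K\quad(K\ge5),\qquad 2K-2\le m_P(K)\le2K\quad(K\ge3).$$
*For odd $K$ we have $m_A(K)=K$, and for even $K$ we have $m_A(K)\in\{K,K+1\}$.*

*Proof.* Combine Theorems 5, 6, 9 and 10. The lower bound $m_A(1)\ge1$ is trivial. ∎

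For $2\le K\le4$, the bound $m(K)\ge3\ge2K-5$ follows from Proposition 2 and Theorem 3.

The examples above depend on the prescribed wavenumbers. A linear number is still needed if the wavenumbers may be chosen with full knowledge of the model.

**Proposition 12** (One model for all choices of wavenumbers). *For $K\ge4$ there is an identifiable $(A,D,\Sigma)\in\Theta^o$ with the following property. For any $K-3$ wavenumbers there is an antisymmetric $J\ne0$ such that all triples $(A+tJ,D,\Sigma)$, $t\in\mathbb R$, lie in $\Theta^o$ and agree at these wavenumbers.*

*Proof.* Let $n=K-1$. Let $N$ be the antisymmetric tridiagonal $n\times n$ matrix with superdiagonal entries $1$, and let $\sigma=e_1/2$, which is a cyclic vector of $N$. Take $D=I/2$ and
$$A=\begin{pmatrix}-\frac32&0\\0&N-\frac12I\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&\sigma^T\\\sigma&I\end{pmatrix},\qquad\text{so that}\qquad S=\begin{pmatrix}\frac1{\kappa+3}&y^T\\y&\frac{I}{\kappa+1}\end{pmatrix}$$
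with $y(\kappa)=((\kappa+2)I-N)^{-1}\sigma$. Any $n-2$ vectors $y(\kappa_j)$ are annihilated by a nonzero antisymmetric matrix $J_1$. Then $J=0\oplus J_1$ satisfies $L_JS(\kappa_j)=0$, and $A+tJ$ has the same negative definite symmetric part as $A$.

For identifiability, let $\delta\theta\in\mathcal K_\theta$ with $\delta A=\left(\begin{smallmatrix}\alpha&r^T\\c&B\end{smallmatrix}\right)$ and $\delta D=d\oplus G$. The lower left block of $E\equiv0$ says that
$$\frac c{\kappa+3}+\frac r{\kappa+1}+\bigl(B-\kappa G+(\alpha-\kappa d)I\bigr)y$$
is constant. The poles of $y$ have real part $-2$, so $c=r=0$. The upper left entry of $E$ gives $\alpha=-3d$, and after subtracting a multiple of $\theta$ we have $\alpha=d=0$.

Since $\kappa y=(N-2I)y+\sigma$, the function $(B-G(N-2I))y$ is constant. It tends to zero and the values of $y$ span $\mathbb R^n$, so $B=G(N-2I)$. The lower right block of $E$ shows that $B+G=GN-G$ is antisymmetric. Its diagonal is $-G$, so $G=0$, $B=0$ and $\delta\Sigma=0$. ∎

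## 4 Application to tumor-immune tissue

For a panel of $K=20$ cell types, the earlier bound asks for 211 wavenumbers. By Theorem 3, three identify a generic model, and the parameters are a null vector of a square linear system built from the three observed matrices. By Theorem 5, any 40 wavenumbers carry all the information in the structure factor. No set of 34 has this property for every model in $\Theta$, and no set of 37 has it for every Poisson-corrected spectrum. In Theorem 9, populations 1 and 2 can be read as two tumor clones. Every other cell type supports both clones in one model and kills both in the other.

The third wavenumber already matters for one tumor population $T$ and one effector population $E$. For $t^2<192$, the triples
$$A_t=\begin{pmatrix}-1&-t\\t&-3\end{pmatrix},\qquad D=I,\qquad\Sigma_t=\begin{pmatrix}8&t\\t&24\end{pmatrix}$$
lie in $\Theta^o$. For $t>0$, effectors kill tumor cells and the tumor recruits effectors. For $t<0$ both effects are reversed. Substitution in (1) gives
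$$S(1)=\operatorname{diag}(2,3),\qquad S(3)=\operatorname{diag}(1,2),\qquad S_{TE}(2)=-\frac{t}{120+8t^2}.$$
The data at $\kappa=1$ and $\kappa=3$ do not depend on $t$, whereas the sign of the cross spectrum at $\kappa=2$ decides the direction. At $t=1$ this signal is only about $0.4\%$ of $\sqrt{S_{TT}S_{EE}}$, so exact identification from few wavenumbers does not imply accurate estimation.

## 5 Discussion

The count $\binom{K+1}{2}+1$ can be lowered to three for generic models and to $2K$ for all models. The first number is optimal for $K\ge2$. The second can be lowered by at most five on $\Theta$ and by at most two on $\Theta_P$. The examples of Theorems 9 and 10 are identifiable from their full structure factors, so their ambiguity is caused by the sampling alone. It also affects nearby generic models: by continuity, generic triples close to the two members of a pair in Theorem 10 have almost equal data at the sampled wavenumbers, while their structure factors stay apart elsewhere.

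The closest work is Schlicke (2026). From it we take the model, the linear equation (2), the reduction of genericity to one reference point, and the use of residues to compute kernels. Lemma 4 is Jameson's (1968) formula together with a degree count. The cross-multiplication in (4) is the standard comparison of left and right matrix fractions, as in the Bezoutians of Anderson and Jury (1976). To our knowledge, the three-wavenumber theorem, the linear upper bounds and the lower-bound constructions are new.

Sontag (2002) showed that $2r+1$ generic experiments are as informative as all experiments for an analytic system with $r$ parameters. A bound of that type is quadratic here, since $r=3N_*$. Other work identifies a linear drift from one stationary law through graph restrictions (Dettling et al. 2023; Garcez Vicente and Salehkaleybar 2026) or higher cumulants (Recke and Hansen 2026). Several covariances have been obtained from two experimental conditions (Kügler and Yang 2014), from interventions (Salehkaleybar 2026) and from different times (Guan et al. 2024). These results do not count samples along a family $A-\kappa D$.

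Several limitations remain. We have not determined the additive constants in $m(K)$ and $m_P(K)$, or which of the two values $m_A(K)$ takes for even $K$. If the wavenumbers may be adapted to an identifiable model, Proposition 12 and Theorem 5 only place the worst case between $K-2$ and $2K$. The lower-bound constructions allow correlated noise, and the counts may be smaller if $\Sigma$ is known to be diagonal. Finally, the number and placement of wavenumbers that give a prescribed statistical accuracy is a separate problem.
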